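# On Markov chains with one uncertain transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies time-homogeneous finite Markov chains with rational data in which one transition probability is only known to lie in an interval. The holding probability of the same state makes up the difference. We prove that no algorithm can decide whether the probability of a given state respects a given upper bound at all times and for all admissible values. This holds for a fixed, very large number of states and strictly positive transition probabilities, and also in continuous time with one uncertain rate. In discrete time, detecting a violation at a single horizon written in binary is NP-hard. Both results concern exact comparison with the stationary upper bound. For positive interval matrices in discrete time, the question is decidable for every other rational bound. As a by-product, the Positivity and Skolem problems for linear recurrences are shown to be undecidable when one entry of the underlying matrix ranges over a real interval.

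**JEL code:** C61, C63

**Keywords:** Markov chain; Interval uncertainty; Transient distribution; Undecidability; Positivity problem.

## 1 Introduction

An estimated transition probability is usually thought of as a fixed number whose value is not known precisely. Blanc and den Hertog [6] showed that the resulting uncertainty intervals for stationary probabilities can be found by linear programming. They also gave a linear program for the distribution after $n$ steps, but it allows a different matrix at every step. In their Remark 9 they point out that the method fails when one and the same matrix is used throughout. So a basic question remains: can the transient probabilities of a time-homogeneous uncertain chain be bounded exactly? In particular, can one check that they never overshoot the stationary uncertainty interval?

We prove that this check is algorithmically impossible, already for a fixed number of states and a single uncertain transition. For one prescribed horizon, written in binary, detecting an overshoot is NP-hard under the same restrictions.

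Several lines of research are related. Sangalli, Quaeghebeur and Krak [14] show that, under regularity, the bounds for time-homogeneous chains converge to the stationary bounds. NP-hardness is known for powers of interval matrices [10] and for model checking of interval chains [15], with a number of uncertain entries that grows with the instance. For chains without uncertainty, threshold questions over all times are as hard as the Skolem and Positivity problems [1], [18]. These ask whether a linear recurrence sequence has a zero, or stays nonnegative, and to our knowledge neither is known to be undecidable. Versions with uncertain initial values are studied in [2]. Undecidability is known if one may switch between matrices [7], if there are several independent exponents [5], or if many visits to a target are required from a set of initial points [9].

The nearest work is that of Baier et al. [3], [4] on matrices that depend on constant parameters. They prove that reaching a given *point* is decidable with one parameter and Skolem-hard with several. They also describe, up to a null set and in nondegenerate cases, the parameters for which a prefix-independent property of the sequence of distributions holds. Our results differ in three respects. They give undecidability, rather than hardness relative to an open problem. They need only one parameter and one time variable. And the parameter affects a single transition, so the uncertainty region is a box in the sense of [6].

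The proof is a reduction from Hilbert's tenth problem. Detecting integers with sines is an idea of Richardson [13]. Placing a signed matrix inside a stochastic one goes back to Turakainen [17]; see also [1], [18]. Two further steps are needed here. First, all unknowns of a Diophantine equation are stored as digits of one real number $p$, and are read off from the phases $tp,tp^2,\dots$. Second, the test on these phases is reproduced by a matrix in which $p$ occurs only once. This is done by prescribing the motion of its eigenvalues to high order in $p$.

Section 2.1 states the results, and Section 2.2 derives them from one reduction. Section 3 constructs the test on the phases. Section 4 turns this test into a Markov chain and completes the reduction. Section 5 discusses limitations.

We write $\mathbf 1$ for a vector of ones, $\mathbf e_j$ for a unit vector, and $\mathrm i$ for the imaginary unit. The letter $\pi$ without indices is the number $3.14\ldots$. For an integer vector we put $|\mathbf a|\doteq\max\{1,|a_1|,|a_2|,\dots\}$.

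## 2 Markov chains with constant uncertain data

This section formulates the problem and the main results.

### 2.1 Problem formulation

Consider a chain on $N$ states that starts in state $0$, and let $*$ be a target state. Its transition matrix is constant in time and belongs to a nonempty box
$$\mathcal U=\{P\mid P_-\le P\le P_+,\ P\mathbf 1=\mathbf 1\}$$
with rational bounds. For a rational $\theta$ we ask whether
$$[P^n]_{0*}\le\theta\quad\text{for all }n\ge0\text{ and all }P\in\mathcal U. \tag{1}$$

Suppose that all entries of $P_-$ are positive. Then the largest stationary probability $\pi_*^+$ of state $*$ is rational, and it is computed by the linear program (22) of [6]. It is the only threshold that can cause difficulty.

**Proposition 1** *If all entries of $P_-$ are positive and $\theta\ne\pi_*^+$, then (1) can be decided.*

**Proof** Let $\beta$ be the least entry of $P_-$. By Doeblin's bound, $[P^n]_{0*}$ is within $(1-\beta)^n$ of its stationary value. Hence (1) fails if $\theta<\pi_*^+$. If $\theta>\pi_*^+$, only the finitely many $n$ with $(1-\beta)^n>\theta-\pi_*^+$ need to be checked. Each gives a polynomial inequality on a polytope, which is decidable by Tarski's theorem [16]. $\square$

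From now on only the transition from state $1$ to state $0$ is uncertain:
$$P(q)=P_0+q\,\mathbf e_1(\mathbf e_1-\mathbf e_0)^T,\qquad |q|\le\delta. \tag{2}$$
An *instance* consists of a rational stochastic matrix $P_0$ and rationals $\delta>0$ and $\theta$, such that all matrices (2) are stochastic. In discrete time we study $\pi_*^{(n)}(q)\doteq[P(q)^n]_{0*}$. In continuous time we use the generator $G(q)\doteq P(q)-I$, which has exactly one uncertain rate, and study $\nu_*^{(s)}(q)\doteq[e^{sG(q)}]_{0*}$.

A *violation* is an admissible $q$ together with a time at which the probability of state $*$ exceeds $\theta$. An instance is called *regular* if:

- (a) all entries of all matrices (2) lie in $[\frac1{2N},\frac3{2N}]$;
- (b) the stationary probability of state $*$ equals $\theta$ for every admissible $q$;
- (c) for the nominal value $q=0$, the probability of state $*$ is less than $\theta$ at all times.

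**Theorem 1** *Both in discrete and in continuous time, there is an $N$ for which it is undecidable whether a regular instance with $N$ states has a violation. This remains so under the promise that one of the following holds:*

- *the probability of state $*$ is less than $\theta$ at all times and for all admissible $q$;*
- *there is a sequence of violations in which $q$ tends to zero and the time tends to infinity.*

Consequently, one cannot decide whether a bound that is valid for the nominal chain survives *some* positive tolerance on one transition. Nor can one decide whether it holds for all admissible $q$ from some common time onwards.

The next result concerns the fixed-horizon problem of [6, Remark 9].

**Theorem 2** *There is an $N$ for which the following problem is NP-hard. Given a regular discrete-time instance with $N$ states and a horizon $n$, all written in binary, decide whether $\max_{|q|\le\delta}\pi_*^{(n)}(q)>\theta$.*

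**Remark 1** The binary encoding of $n$ matters. The function $\pi_*^{(n)}(q)$ is a polynomial in one variable of degree at most $n$. For $n$ in unary, the problem can therefore be solved in polynomial time by real root isolation. $\square$

### 2.2 Transformation of Diophantine equations

Fix a polynomial $D(\mathbf a,\mathbf x)$ with integer coefficients, with parameters $\mathbf a$ and unknowns $x_1,\dots,x_\ell$, where $\ell\ge1$. An integer vector $\mathbf a$ is *solvable* if $D(\mathbf a,\mathbf x)=0$ for some $\mathbf x\in\mathbb Z^\ell$. Put
$$k\doteq2\ell+1,\qquad g\doteq(\ell+1)!.$$
Given a constant $\delta_0\in(0,1]$, call an integer $Y$ *large for* $(\mathbf a,\mathbf x)$ if it is a multiple of $g$ and
$$Y\ge\max\{|\mathbf x|^4,\ 2|\mathbf a|/\delta_0\}.$$
With $Y$ we associate the time window
$$I_Y\doteq\{t\mid |t-2\pi Y^k|\le Y^{1/4}\}.$$

**Proposition 2** *Fix $D$, and choose discrete or continuous time. There are constants $N$, $L>0$ and $\delta_0$, with $(2/\delta_0)^{1/4}\ge2L$ and with $L$ an integer in discrete time, such that the following holds. From an integer vector $\mathbf a$ one can compute in polynomial time a regular instance with $N$ states and a rational $\eta\in(0,1)$ with these properties.*

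*(i) If $\mathbf a$ is not solvable, the probability of state $*$ is less than $\theta$ at all times and for all admissible $q$.*

*(ii) Let $D(\mathbf a,\mathbf x)=0$ and let $Y$ be large for $(\mathbf a,\mathbf x)$. Then there is an admissible $q\in(0,2/Y]$ such that every multiple $t$ of $L$ in $I_Y$ satisfies $\pi_*^{(t)}(q)>\theta$ in discrete time, or $\nu_*^{(t/\eta)}(q)>\theta$ in continuous time.*

Sections 3 and 4 prove this proposition. We first deduce the theorems.

**Proof of Theorem 1** By the theorem of Davis, Putnam, Robinson and Matiyasevich [12], there is a polynomial $D$ with one parameter whose set of solvable parameter values is undecidable. Apply Proposition 2 to it. If the parameter is not solvable, the first alternative holds. Otherwise, let $Y$ tend to infinity in (ii). Each window $I_Y$ contains a multiple of $L$, so the second alternative holds. $\square$

**Proof of Theorem 2** Given positive integers $a_1,a_2,a_3$ in binary, it is NP-complete to decide whether $a_1u^2+a_2v=a_3$ has a solution in positive integers; see [11] and [8, problem AN8]. By the four-square theorem, this is solvability for
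$$D=a_1(1+x_1^2+\dots+x_4^2)^2+a_2(1+x_5^2+\dots+x_8^2)-a_3.$$
Every solution has $|\mathbf x|\le|\mathbf a|$. Let $Y$ be the least multiple of $g$ that is at least $\max\{|\mathbf a|^4,2|\mathbf a|/\delta_0\}$. Using $O(\log Y)$ digits of $\pi$, compute a multiple $n$ of $L$ in $I_Y$. By Proposition 2, there is a violation at time $n$ exactly when $\mathbf a$ is solvable. $\square$

## 3 Integers in one uncertain parameter

This section constructs a sum of damped oscillations whose sign detects solutions of $D=0$. We work with real $p$ in the range
$$0<|p|\le\delta_0/|\mathbf a|. \tag{3}$$
All implied constants depend only on $D$ and on the choice of discrete or continuous time. The rational constant $\delta_0$ will be decreased finitely many times, which preserves the estimates already obtained. In particular, we may assume that every large $Y$ exceeds any given constant.

### 3.1 The test function

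Introduce the frequencies
$$\phi_0\doteq p^k,\qquad \phi_j\doteq p^j/j\quad(1\le j\le\ell+1),\qquad \phi_{\ell+2}\doteq p^{k-1}/g.$$
The test will check that each $t\phi_j$ is close to a multiple $2\pi m_j$ of $2\pi$, and will then recover the unknowns as
$$X_j(\mathbf m)\doteq m_j-g\,m_{\ell+2}\,m_{j+1}-\frac{(g\,m_{\ell+2})^{k-j}}{j(j+1)},\qquad 1\le j\le\ell. \tag{4}$$
These polynomials have integer coefficients, because $j(j+1)$ divides $g$.

**Example 1** Let $\ell=2$, so that $k=5$ and $g=6$. For a big multiple $Y$ of $6$, take $t=2\pi Y^5$ and $p=Y^{-1}+x_2Y^{-4}+x_1Y^{-5}$. The numbers $t\phi_j/2\pi$, $j=0,\dots,4$, are then close to the integers
$$1,\qquad Y^4+x_2Y+x_1,\qquad \tfrac12Y^3+x_2,\qquad \tfrac13Y^2,\qquad \tfrac16Y,$$
and (4) returns $x_1$ and $x_2$. $\square$

Choose an integer polynomial $H(\mathbf a,m_0,\dots,m_{\ell+2})$, homogeneous of some degree $\kappa\ge1$ in $\mathbf m$, that equals $D(\mathbf a,X(\mathbf m))$ when $m_0=1$. Let $\Delta$ be its total degree in $(\mathbf a,\mathbf m)$, and put
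$$R\doteq k\Delta+1,\qquad B\doteq2R+2k.$$
Let $\operatorname{As}$ be the Taylor polynomial of order $2R$ of the arcsine at zero. For $t\ge0$ and $0\le j\le\ell+2$ define
$$E\doteq e^{-tp^B},\qquad T\doteq\frac{1-E}{p^B},\qquad C_j\doteq E\cos t\phi_j,\qquad S_j\doteq E\sin t\phi_j,$$
$$V_j\doteq T\phi_j-\operatorname{As}(S_j).$$
Here $T$ approximates $t$, and $V_j$ approximates $2\pi m_j$. The test function is
$$F(p,t)\doteq(Tp^k-6)^2+\sum_{j=0}^{\ell+2}\Big(\frac{1-C_j}{p}\Big)^2+H(\mathbf a,\mathbf V)^2-\frac12. \tag{5}$$

**Lemma 1** *The following holds for sufficiently small $\delta_0$.*

*(i) If $p$ satisfies (3) and $F(p,t)<\frac12$, then $t<8|p|^{-k}$ and $\mathbf a$ is solvable.*

*(ii) If $D(\mathbf a,\mathbf x)=0$ and $Y$ is large for $(\mathbf a,\mathbf x)$, then there is a $p\in[\frac1{2Y},\frac2Y]$ with $F(p,t)\le-\frac13$ for all $t\in I_Y$. This $p$ satisfies (3).*

**Proof** Both parts use the same estimate. Suppose that (3) holds and that, for integers $m_j$,
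$$p>0,\qquad 0\le t\le8p^{-k},\qquad t\phi_j=2\pi m_j+\epsilon_j,\qquad|\epsilon_j|\le3\sqrt p. \tag{6}$$
Then $0\le1-E\le tp^B=O(p^R)$ and $0\le t-T\le\frac12t^2p^B=O(p^R)$. Hence $S_j=\sin\epsilon_j+O(p^R)$, and Taylor's theorem gives $\operatorname{As}(S_j)=\epsilon_j+O(p^R)$. So $V_j=2\pi m_j+O(p^R)$. All components of $\mathbf a$ and $\mathbf m$ are $O(p^{-k})$. By the mean value theorem and the choice of $R$,
$$H(\mathbf a,\mathbf V)=(2\pi)^\kappa H(\mathbf a,\mathbf m)+O(p). \tag{7}$$

(i) Every square in (5) is less than $1$. The first gives $5<Tp^k<7$, so $p>0$ because $k$ is odd. Moreover $Tp^B\le\frac18$ for small $\delta_0$. Therefore $t=-p^{-B}\log(1-Tp^B)$ lies between $T$ and $\frac87T$, and $5<tp^k<8$.

Write $t\phi_j=2\pi m_j+\epsilon_j$ with $m_j\in\mathbb Z$ and $|\epsilon_j|\le\pi$. Then $m_0=1$. From $C_j>1-p$ we get $\cos\epsilon_j>1-p$. Since $1-\cos\epsilon_j\ge2\epsilon_j^2/\pi^2$, condition (6) holds.

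Now (7) and $|H(\mathbf a,\mathbf V)|<1$ force the integer $H(\mathbf a,\mathbf m)$ to vanish. Thus $X(\mathbf m)$ is an integer solution of $D=0$.

(ii) Put
$$\xi\doteq Y^{-k}\sum_{i=1}^\ell x_iY^i,\qquad p\doteq\frac{1+\xi}Y.$$
As $|\mathbf x|\le Y^{1/4}$, we have $\xi=O(Y^{-\ell-3/4})$. So $p$ lies in the stated interval, and $Y^{k-1}\xi^2=O(Y^{-3/2})$.

For $t\in I_Y$, expanding the powers of $1+\xi$ gives $t\phi_j/2\pi=m_j+O(Y^{-3/4})$, where
$$m_0=1,\qquad m_j=\frac{Y^{k-j}}j+\sum_{i=j}^{\ell}x_iY^{i-j}\quad(1\le j\le\ell+1),\qquad m_{\ell+2}=\frac Yg.$$
These numbers are integers. Substitution in (4) gives $X(\mathbf m)=\mathbf x$, so $H(\mathbf a,\mathbf m)=0$.

Condition (6) holds with $\epsilon_j=O(p^{3/4})$. Hence $H(\mathbf a,\mathbf V)=O(p)$, $1-C_j=O(p^{3/2})$ and $Tp^k=2\pi+O(p^{3/4})$. It follows that
$$F=(2\pi-6)^2-\tfrac12+O(p^{3/4})\le-\tfrac13.\qquad\square$$

### 3.2 Separation of the terms

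The function $F$ is a polynomial with rational coefficients in $\mathbf a$, $p$, $p^{-1}$, $E$, $C_j$ and $S_j$. Expanding it gives
$$F(p,t)=f_0+\sum_{j=2}^J\operatorname{Re}\big(f_je^{t\mu_j(p)}\big). \tag{8}$$
Here $f_0\in\mathbb Q[\mathbf a,p,p^{-1}]$ and $f_j\in\mathbb Q(\mathrm i)[\mathbf a,p,p^{-1}]$. Each $\mu_j$ is a negative integer multiple of $p^B$ plus $\mathrm i$ times an integer combination of the frequencies. The number $J$ and the exponents $\mu_j$ do not depend on $\mathbf a$.

Choose an even $K>0$ such that all $p^Kf_j$ in (8) are polynomials in $(\mathbf a,p)$ and are uniformly bounded in the range (3). Define one more term by
$$K'\doteq2K+2,\qquad B'\doteq B+K',\qquad f_1\doteq-p^{-K'},\qquad\mu_1\doteq-p^{B'}.$$
For $1\le j\le J$ we then have
$$\mu_j(0)=0,\qquad\operatorname{Re}\mu_j'(0)=0,\qquad\operatorname{Re}\mu_j(p)\le-p^{B'}. \tag{9}$$

All exponents coincide at $p=0$, whereas Section 4 needs distinct eigenvalues. We therefore give the $j$th term its own set $\mathcal Z_j$ of base points and its own periodic factor $\omega_j$, for $1\le j\le J$.

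- In discrete time, where $t=0,1,2,\dots$, put
$$\mathcal Z_j\doteq\{\zeta\mid\zeta^{2^{J-j}}=\mathrm i\},\qquad\omega_j(t)\doteq\frac1{|\mathcal Z_j|}\sum_{\zeta\in\mathcal Z_j}\zeta^t,\qquad L\doteq2^{J+1}.$$
- In continuous time put
$$\mathcal Z_j\doteq\{1+\mathrm ij\},\qquad\omega_j(t)\doteq e^{\mathrm ijt},\qquad L\doteq2\pi.$$

In both cases $|\omega_j|\le1$, and $\omega_j=1$ at the multiples of $L$. Moreover,
$$|1-\omega_j(t)|^2=O\big(1-\operatorname{Re}\omega_1(t)\big). \tag{10}$$
In discrete time this holds because $\mathcal Z_1$ consists of primitive $L$th roots of unity, so that $\operatorname{Re}\omega_1(t)\le\cos(2\pi/L)$ unless $L$ divides $t$. In continuous time it follows from $|1-e^{\mathrm ijt}|\le j|1-e^{\mathrm it}|$.

The modified test function is
$$\Phi(p,t)\doteq f_0+p^{-K'}+\sum_{j=1}^J\operatorname{Re}\big(\omega_j(t)f_je^{t\mu_j(p)}\big).$$

**Lemma 2** *In the range (3), $\Phi\ge F-O(|p|)$ at all times. If $t\le8|p|^{-k}$ is a multiple of $L$, then $\Phi=F+O(|p|)$.*

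**Proof** We have
$$\Phi-F=p^{-K'}\big(1-e^{-tp^{B'}}\operatorname{Re}\omega_1\big)+\sum_{j=2}^J\operatorname{Re}\big((\omega_j-1)f_je^{t\mu_j}\big).$$
Put $v\doteq(1-\operatorname{Re}\omega_1)^{1/2}$. The first bracket is at least $v^2/2$, whatever the sign of $\operatorname{Re}\omega_1$. By (10), the sum is at least $-Cp^{-K}v$ for a constant $C$. Hence
$$\Phi-F\ge\tfrac12p^{-2K-2}v^2-Cp^{-K}v\ge-\tfrac12C^2p^2.$$
At a multiple of $L$ the sum vanishes, and the first term lies between $0$ and $tp^B$. This gives the second claim. $\square$

## 4 Construction of the Markov chain

This section shows that the sign of $\Phi$ can be reproduced by one uncertain transition. To treat both cases together, write $\langle\lambda\rangle^t$ for $\lambda^t$ in discrete time and for $e^{\lambda t}$ in continuous time.

### 4.1 A rational function with prescribed poles

For polynomials $\chi$, $\psi$ and $r$ in $\lambda$, put
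$$W(\lambda)\doteq\frac{r(\lambda)}{\lambda(\lambda-\frac12)\big(\chi(\lambda)-p\psi(\lambda)\big)},\qquad w(p,t)\doteq\frac1{2\pi\mathrm i}\oint\langle\lambda\rangle^t\,W(\lambda)\,d\lambda,$$
where the contour encloses all poles.

**Lemma 3** *There are positive integers $d,h,\Gamma_0$ and monic polynomials $\chi,\psi,r$ of degrees $d,d-1,d-1$ with the following properties. The coefficients of $\chi$ and $\psi$ are rational constants, and those of $r$ belong to $\mathbb Q[\mathbf a]$. With $\Gamma\doteq\Gamma_0|\mathbf a|^h$ and sufficiently small $\delta_0$:*

*(i) $w(p,t)\ge-\Gamma\langle\frac12\rangle^t$ if $p=0$, and also if $p$ satisfies (3) and $F(p,t)\ge\frac12$;*

*(ii) $w(p,t)\le-4\Gamma\langle\frac12\rangle^t$ if $p$ is as in Lemma 1(ii) and $t\in I_Y$ is a multiple of $L$.*

**Proof** *Step 1: the desired poles and residues.* Let $\mathcal Z$ be the union of $\{1\}$, the sets $\mathcal Z_j$ and their complex conjugates. These sets are pairwise disjoint. To each $\zeta\in\mathcal Z$ we attach an exponent $\hat\mu_\zeta$ and a weight $\gamma_\zeta$:

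- for $\zeta=1$, put $\hat\mu_\zeta\doteq0$ and $\gamma_\zeta\doteq1+p^{K'}f_0$;
- for $\zeta\in\mathcal Z_j$, put $\hat\mu_\zeta\doteq\mu_j$ and $\gamma_\zeta\doteq p^{K'}f_j/(2|\mathcal Z_j|)$;
- for $\bar\zeta$, conjugate all coefficients of $\hat\mu_\zeta$ and $\gamma_\zeta$.

The weights are polynomials in $(\mathbf a,p)$ and are bounded in the range (3). Let $h\ge1$ bound their degrees in $\mathbf a$. Define
$$\Lambda_\zeta(p)\doteq\begin{cases}\zeta\exp\big(p+\hat\mu_\zeta(p)\big)&\text{in discrete time,}\\ \zeta+p+\hat\mu_\zeta(p)&\text{in continuous time.}\end{cases}$$
By construction,
$$\sum_{\zeta\in\mathcal Z}\gamma_\zeta\,\frac{\langle\Lambda_\zeta\rangle^t}{\langle\Lambda_1\rangle^t}=p^{K'}\Phi(p,t). \tag{11}$$
By (9), $\Lambda_\zeta(0)=\zeta$ and $\Lambda_\zeta'(0)\neq0$. So $\Lambda_\zeta$ has a holomorphic local inverse $\Pi_\zeta$, which has a simple zero at $\zeta$.

*Step 2: interpolation.* Put
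$$M\doteq K'+B'+h+1,\qquad d\doteq M|\mathcal Z|+1,\qquad\chi(\lambda)\doteq\lambda^{d-|\mathcal Z|}\prod_{\zeta\in\mathcal Z}(\lambda-\zeta).$$
By Hermite interpolation, there is exactly one monic polynomial of degree $M|\mathcal Z|$ with prescribed expansions modulo $(\lambda-\zeta)^M$ at all $\zeta\in\mathcal Z$. Define first $\psi$ and then $r$ in this way, by requiring modulo $(\lambda-\zeta)^M$ that
$$\psi\equiv\frac{\chi}{\Pi_\zeta},\qquad r\equiv\lambda(\lambda-\tfrac12)\,(\chi'-\Pi_\zeta\psi')\,\gamma_\zeta(\mathbf a,\Pi_\zeta). \tag{12}$$
The quotient $\chi/\Pi_\zeta$ is holomorphic at $\zeta$. The polynomial $\psi$ does not depend on $\mathbf a$, and the coefficients of $r$ are polynomials in $\mathbf a$ of degree at most $h$.

To see that the coefficients are rational, note that all Taylor coefficients involved lie in the Galois extension $\mathbb Q(\mathcal Z)$, which contains $\mathrm i$. An automorphism that fixes $\mathrm i$ permutes each $\mathcal Z_j$. An automorphism that sends $\mathrm i$ to $-\mathrm i$ exchanges $\mathcal Z_j$ with its conjugate. In either case it maps the series $\Lambda_\zeta$, $\Pi_\zeta$ and $\gamma_\zeta$ to those attached to the image of $\zeta$. By uniqueness it fixes $\psi$, and then $r$.

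*Step 3: the actual poles and residues.* For small $p$, the polynomial $\chi-p\psi$ has a simple root $\lambda_\zeta(p)$ near each $\zeta\in\mathcal Z$, of modulus greater than $\frac34$. Its other roots have modulus less than $\frac18$. The root $\lambda_1(p)$ is real and positive.

Substituting $\lambda=\Lambda_\zeta(p)$ in the first congruence of (12) gives $(\chi-p\psi)(\Lambda_\zeta(p))=O(|p|^{M+1})$. Since $\chi'(\zeta)\ne0$, it follows that
$$\lambda_\zeta(p)=\Lambda_\zeta(p)+O(|p|^M). \tag{13}$$
By (13) and the second congruence of (12), the residue of $W$ at $\lambda_\zeta$ is
$$\rho_\zeta=\frac{r(\lambda_\zeta)}{\lambda_\zeta(\lambda_\zeta-\frac12)(\chi'-p\psi')(\lambda_\zeta)}=\gamma_\zeta+O(|\mathbf a|^h|p|^M)=\gamma_\zeta+O(|p|^{M-h}). \tag{14}$$

*Step 4: an estimate that is uniform in time.* Let $\zeta\neq1$. By (13),
$$\frac{\langle\lambda_\zeta\rangle^t}{\langle\lambda_1\rangle^t}=\frac{\langle\Lambda_\zeta\rangle^t}{\langle\Lambda_1\rangle^t}\,e^{t\beta},$$
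where $\beta=O(|p|^M)$ does not depend on $t$. By (9), the quotient on the right has modulus at most $e^{-tp^{B'}}$. For small $\delta_0$ we have $|\beta|\le\frac12p^{B'}$. The two quotients then differ by at most
$$t|\beta|\,e^{-tp^{B'}/2}=O(|p|^{M-B'}),$$
uniformly in $t$. Together with (11) and (14), this yields
$$\sum_{\zeta\in\mathcal Z}\rho_\zeta\langle\lambda_\zeta\rangle^t=\langle\lambda_1\rangle^t\,p^{K'}\big(\Phi+O(|p|)\big).$$

The rest of $w$ consists of the residue at $\frac12$ and the integral over $|\lambda|=\frac14$. At that point and on that circle, $r=O(|\mathbf a|^h)$, the polynomial $\chi-p\psi$ is bounded away from zero, and $|\langle\lambda\rangle^t|\le\langle\frac12\rangle^t$. For a suitable integer $\Gamma_0$ we conclude that
$$w(p,t)=\langle\lambda_1\rangle^t\,p^{K'}\big(\Phi+O(|p|)\big)+w_1,\qquad|w_1|\le\Gamma\langle\tfrac12\rangle^t. \tag{15}$$

*Step 5: signs.* Recall that $K'$ is even. If $F(p,t)\ge\frac12$, the bracket in (15) is positive by Lemma 2. This proves (i) for $p\ne0$.

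For every $\mathbf a$ we have $F\ge-\frac12$, so the bracket is always at least $-1$. Fix $t$ and let $p\to0$. Since $w$ is continuous in $p$, this proves (i) for $p=0$.

In the situation of (ii), Lemmas 1 and 2 show that the bracket is at most $-\frac14$. Also $p\ge1/(2Y)$, $t\ge Y$ and $|\mathbf a|\le Y$. Since $\lambda_1>\frac34$, we have $\langle\lambda_1\rangle^t\ge e^{t/4}\langle\frac12\rangle^t$ in both discrete and continuous time. Hence
$$w(p,t)\le\Big(\Gamma-\tfrac14(2Y)^{-K'}e^{Y/4}\Big)\langle\tfrac12\rangle^t.$$
As $\Gamma\le\Gamma_0Y^h$, the right side is at most $-4\Gamma\langle\frac12\rangle^t$ once $Y$ exceeds a constant. $\square$

### 4.2 Transformation into a transition matrix

**Proof of Proposition 2** Decrease $\delta_0$ so that also $(2/\delta_0)^{1/4}\ge2L$.

*Step 1: a matrix that generates $w$.* Let $A_1(p)$ be the companion matrix of $\chi-p\psi$, normalized by
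$$(\lambda I-A_1(p))^{-1}\mathbf e_d=\frac{(1,\lambda,\dots,\lambda^{d-1})^T}{\chi(\lambda)-p\psi(\lambda)}.$$
Let $\mathbf c\in\mathbb Q^{d+1}$ list the coefficients of $\psi$ in increasing order of degree, followed by $0$. Let $\mathbf r$ list those of $r$, followed by $\Gamma$. Put $\mathbf b\doteq\mathbf e_d$ and $\mathbf z\doteq\mathbf e_{d+1}$ in $\mathbb Q^{d+1}$, and
$$A(p)\doteq\begin{pmatrix}A_1(p)&\mathbf e_d\\ \mathbf 0^T&\frac12\end{pmatrix}=A(0)+p\,\mathbf b\mathbf c^T.$$
Define $u_0\doteq0$ and $u_n\doteq\mathbf r^TA(p)^{n-1}\mathbf z$ for $n\ge1$. For large $|\lambda|$,
$$\sum_{n\ge0}u_n\lambda^{-n-1}=\frac1\lambda\,\mathbf r^T(\lambda I-A(p))^{-1}\mathbf z=W(\lambda)+\frac{\Gamma}{\lambda(\lambda-\frac12)}.$$
Put $u(t)\doteq u_t$ in discrete time and $u(t)\doteq\sum_nu_nt^n/n!$ in continuous time. Contour integration gives
$$u(t)=w(p,t)+2\Gamma\big(\langle\tfrac12\rangle^t-\langle0\rangle^t\big).$$
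Lemma 3 therefore has the following consequences.

| | Discrete time, $t\ge1$ | Continuous time |
|---|---|---|
| Case (i) of Lemma 3 | $u(t)>0$ | $u(t)\ge-\Gamma$ |
| Case (ii) of Lemma 3 | $u(t)<0$ | $u(t)\le-2\Gamma$ |

*Step 2: a change of basis.* Since $\psi$ and $r$ are monic, $\mathbf c^T\mathbf b=\mathbf r^T\mathbf b=1$. Also $\mathbf c^T\mathbf z=0$ and $\mathbf r^T\mathbf z=\Gamma$.

Take $\mathbf b$ as the first basis vector. Follow it by a rational basis of the kernel of $\mathbf c^T$ that starts with $\mathbf z/\Gamma$. Add multiples of $\mathbf z$ to the remaining vectors, so that $\mathbf r^T$ takes the value $1$ on every basis vector. In the new basis $A(p)$ becomes a matrix $\hat A(p)$ with
$$\hat A(p)=\hat A(0)+p\,\mathbf e_1\mathbf e_1^T,\qquad u_n=\Gamma\,\mathbf 1^T\hat A(p)^{n-1}\mathbf e_2\quad(n\ge1). \tag{16}$$

*Step 3: the chain.* The states are $0,1,\dots,d+1$ and $*$, so $N=d+3$. Put
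$$\eta\doteq\frac1{4N(2+\|\hat A(0)\|_\infty)},\qquad\mathbf y\doteq(I-\eta\hat A(p))\mathbf e_2,\qquad\theta\doteq\frac{1+\eta}N.$$
By (16), $\mathbf y$ does not depend on $p$. Let rows $0$ and $*$ of $P$ be uniform. For $1\le i,j\le d+1$ put
$$P_{ij}=\frac1N+\eta\hat A_{ij}(p),\qquad P_{i*}=\frac1N+\eta y_i,\qquad P_{i0}=\frac1N-\eta\Big(y_i+\sum_j\hat A_{ij}(p)\Big).$$
The rows sum to one, and for $|p|\le1$ every entry is within $1/(2N)$ of $1/N$. Only $P_{11}$ and $P_{10}$ depend on $p$. So $P$ has the form (2), with $q=\eta p$ and $\delta=\eta\delta_0/|\mathbf a|$, and condition (a) holds.

The construction evaluates fixed polynomials at $\mathbf a$ and then performs rational linear algebra in a fixed dimension. It therefore takes polynomial time.

*Step 4: the transient probabilities.* Let $(\alpha,\mathbf v)$ denote the column vector with value $\alpha$ at the states $0$ and $*$, and value $\alpha+v_i$ at state $i$, $1\le i\le d+1$. Direct multiplication shows that
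$$P\mathbf e_*=\big(\tfrac1N,\ \eta\mathbf y\big),\qquad P\,(\alpha,\mathbf v)=\big(\alpha+\tfrac1N\mathbf 1^T\mathbf v,\ \eta\hat A(p)\mathbf v\big).$$
For $n\ge1$ the resulting sum telescopes:
$$[P^n]_{0*}=\frac1N+\frac\eta N\,\mathbf 1^T\sum_{m=0}^{n-2}(\eta\hat A(p))^m(I-\eta\hat A(p))\mathbf e_2=\theta-\frac{\eta^nu_n}{N\Gamma}. \tag{17}$$
Since $\eta\|\hat A(p)\|_\infty<1$, this tends to $\theta$ for every admissible $p$, which is condition (b).

At time zero the probability of state $*$ is $0<\theta$. Summing (17) with Poisson weights gives
$$[e^{s(P-I)}]_{0*}=\theta-\frac{e^{-s}}N\Big(1+\eta+\frac{u(\eta s)}\Gamma\Big), \tag{18}$$
with the continuous-time definition of $u$.

Combine (17) or (18) with the table, taking $n=t$ or $s=t/\eta$. In case (i) of Lemma 3 the probability of state $*$ is less than $\theta$. In case (ii) it is greater than $\theta$.

Taking $p=0$ gives condition (c). If $\mathbf a$ is not solvable, then $F\ge\frac12$ throughout (3) by Lemma 1(i), which gives part (i) of the proposition. Part (ii) follows with $q=\eta p$, for the $p$ of Lemma 1(ii). $\square$

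**Remark 2** Each individual chain in these discrete-time instances is easy to analyse. By Lemmas 1(i) and 3(i), for $q\ne0$ there is no violation after time $8(\eta/|q|)^k$. So for any given rational $q$, a finite computation checks the bound at all times. The undecidability is caused by the uncertainty itself, and does not rest on the open cases of the Positivity problem. $\square$

The signed matrix in (16) gives a result on linear recurrences.

**Corollary 1** *There is a fixed dimension in which the following two problems are undecidable. The input is a rational matrix $A$ and a rational $\delta>0$, and*
$$s_n(p)\doteq\mathbf 1^T(A+p\,\mathbf e_1\mathbf e_1^T)^n\mathbf e_2.$$

*(i) Is $s_n(p)\ge0$ for all $n\ge0$ and all real $p$ with $|p|\le\delta$?*

*(ii) Is $s_n(p)=0$ for some $n\ge0$ and some real $p$ with $|p|\le\delta$?*

**Proof** Use the discrete-time construction for the polynomial $D$ of Theorem 1, with $A=\hat A(0)$ and $\delta=\delta_0/|\mathbf a|$. By (16), $s_n=u_{n+1}/\Gamma$. If $\mathbf a$ is not solvable, all values $s_n(p)$ are positive. If it is solvable, some $s_n(p)$ is negative. Since $s_n(0)>0$, the polynomial $s_n$ then has a zero between $0$ and $p$. $\square$

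## 5 Final remarks

For the chains constructed here, the stationary uncertainty interval is a single point, and a linear program of [6] finds it. Nevertheless, no algorithm can tell whether this value is ever exceeded. Theorem 2 shows in addition that, unless P = NP, the exact time-homogeneous bound after $n$ steps is not given by any linear program that can be written down in time polynomial in $\log n$ and the size of the data. The program (49) of [6] remains a valid outer bound.

The results concern exact comparisons. By (17), an overshoot at time $n$ is exponentially small in $n$. For positive interval matrices, the argument of Proposition 1 computes the supremum of $[P^n]_{0*}$ over all $n$ and $P$ to any prescribed accuracy.

The number of states in our construction is fixed but extremely large, and we have not tried to reduce it. The proof says nothing about small chains, or about structured chains such as the queueing models in [6, Section 5]. It also leaves open the design question of whether *some* value in a closed uncertainty interval respects the bound at all times.
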